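\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Av}[1]{\Big\langle #1\Big\rangle}
\newcommand{\dist}{{\rm dist}}

\begin{document}

\title{\Large\bf Optimal lower bounds on the Coulomb energy and two-point correlation for quotients of complex Gaussian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The eigenvalues of the quotient $G_2^{-1}G_1$ of two complex Ginibre matrices form a one-component plasma on the sphere at inverse temperature $\beta=2$. Self dual Gaussian matrices imitate some features of the plasma at $\beta=4$, and we ask how much further such constraints can cool the spectrum. We allow $G_1,G_2$ to be independent copies of any almost surely invertible, zero mean, circularly symmetric complex Gaussian matrix, of any size and covariance. We prove that the $N$ distinct eigenvalues, projected to the sphere, have mean logarithmic energy at least that of the zeros of the SU(2) random polynomial of degree $N$. The same holds for every Riesz energy of positive exponent. We also prove that any bulk limit of the two-point correlation, at density $\rho$, satisfies $\limsup_{r\to0}\rho_{(2)}(r)/r^2\ge\pi\rho^3/2$. Hence $\beta=2$ is the largest inverse temperature at which the two-point correlation of the plasma is such a limit. Matrices built from generalised Clifford algebras show that the bounds cannot be improved.
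\end{abstract}

\section{Introduction}

One of the simplest non-Hermitian ensembles with a known eigenvalue probability density function (PDF) is the spherical ensemble. Take independent $N\times N$ standard complex Gaussian matrices $G_1,G_2$, and project the eigenvalues of $G_2^{-1}G_1$ stereographically to points $\vec r_1,\dots,\vec r_N$ on the sphere of radius $1/2$. Krishnapur \cite{Kr06} showed that their PDF is proportional to $e^{-\beta U}$, where $\beta=2$ and
\begin{equation}\label{U}
U=-\sum_{1\le j<k\le N}\log|\vec r_j-\vec r_k|.
\end{equation}
Thus the eigenvalues form the one-component plasma on the sphere \cite{Ca81}, with density $\rho=N/\pi$.

Forrester \cite{Fo16} has given a systematic account of such analogies in two dimensions. The exact ones all have $\beta=2$. He also examined the proposal of Hastings \cite{Ha01} that self dual complex Gaussian matrices, whose eigenvalues are doubly degenerate, resemble the plasma at $\beta=4$. His simulations show the peak in the two-point correlation $\rho_{(2)}(r)$ expected at this lower temperature. However, they indicate that $\rho_{(2)}(r)$ vanishes like $r^2$, whereas for the plasma it vanishes like $r^4$. The quadratic vanishing at finite $N$ can now be read off from the joint PDF found by Xiao, Chen and Ryu \cite{XCR26}, and it agrees with the general picture of level repulsion due to Grobe and Haake \cite{GH89}.

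Self duality is only one linear constraint among many. Others might lower the energy further, or make the coefficient of $r^2$ tend to zero as $N\to\infty$, and so produce a colder plasma in the limit. Here we treat all such constraints at once, in the spherical geometry. Fix any square complex matrices $E_1,\dots,E_d$ of a common size, and put
\begin{equation}\label{G}
G(x)=x_1E_1+\cdots+x_dE_d,
\end{equation}
where $x\in\mathbb C^d$ has the standard Gaussian density $\pi^{-d}e^{-|x|^2}$. Every zero mean, circularly symmetric complex Gaussian matrix has this form. We assume that $\det G(x)$ is not identically zero. For independent copies $G_1,G_2$ of $G$, we call the set of \emph{distinct} eigenvalues of $G_2^{-1}G_1$, projected to the sphere, a \emph{generalised spherical ensemble}. Their number is almost surely a constant $N$, and we assume $N\ge2$.

The extreme case turns out to be the set of zeros of the SU(2) random polynomial
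\begin{equation}\label{p}
p(z)=\sum_{k=0}^N\binom Nk^{1/2}\alpha_kz^k,
\end{equation}
where the $\alpha_k$ are independent standard complex Gaussians. Quantities relating to (\ref{p}) will carry the subscript $0$. Its mean energy $\av{U}_0$ was computed by Armentano, Beltr\'an and Shub \cite{ABS11}. Mean Riesz energies are known for (\ref{p}) \cite{TM22} and for the spherical ensemble \cite{AZ15}. The closest earlier result to ours is due to Armentano, Carrasco and Fiori \cite{ACF24}. They computed $\av U$ for matrix polynomials with independent entries of the form (\ref{p}), and found it to be smallest in the scalar case. For a general matrix (\ref{G}) no explicit calculation of this kind is available.

In Section \ref{S2} we express the two-point correlation in terms of a single function of the Gaussian vector $x$. In Section \ref{S3} this function is interpreted as the potential of a charge spread over the singular matrices, and we bound the energy of that charge from below.

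Section \ref{S4} contains the main results. Every generalised spherical ensemble satisfies
\begin{equation}\label{main1}
\av U\ge\av U_0=\tfrac14(N^2-N\log N-N),
\end{equation}
and
\begin{equation}\label{main2}
\Av{\sum_{j<k}|\vec r_j-\vec r_k|^{-2\alpha}}\ge\Av{\sum_{j<k}|\vec r_j-\vec r_k|^{-2\alpha}}_0\qquad\text{for all }\alpha>0.
\end{equation}
Furthermore, suppose the bulk scaled two-point correlations of a sequence of these ensembles converge as measures, with $N\to\infty$, to a function $\rho_{(2)}(r)$. Then
\begin{equation}\label{main3}
\limsup_{r\to0}\frac{\rho_{(2)}(r)}{\pi\rho^3r^2}\ge\frac12 .
\end{equation}
This excludes the two-point correlation of the plasma for every $\beta>2$.

In Section \ref{S5} we compute the amount by which self dual matrices exceed (\ref{main1}). We then construct ensembles showing that (\ref{main1})--(\ref{main3}) are optimal. We make no claim about matrices with real or real quaternion entries, or about the eigenvalues of $G$ itself.

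\section{The two-point correlation for generalised spherical ensembles}\label{S2}

\subsection{The electrostatic potential of the eigenvalues}

Let $f$ be the product of the distinct irreducible factors of $\det G(x)$. It is a homogeneous polynomial. With $G_1=G(x)$ and $G_2=G(x')$, the distinct eigenvalues of $G_2^{-1}G_1$ are the zeros of $z\mapsto f(x-zx')$. These are almost surely simple, because $f$ has no repeated factor. Thus $N=\deg f$, and $N\ge2$ forces $d\ge2$.

Stereographic projection gives
$$
|\vec r-\vec r\,'|^2=\frac{|z-z'|^2}{(1+|z|^2)(1+|z'|^2)}=:q\in[0,1].
$$
Set $u=\log|f|^2$, which belongs to the space $L^2$ of the Gaussian measure. Factorising $f(x-zx')$ shows that
\begin{equation}\label{Th}
\Theta(\vec r):=u\Big(\frac{x-zx'}{\sqrt{1+|z|^2}}\Big)=C+\sum_{j=1}^N\log|\vec r-\vec r_j|^2,
\end{equation}
where $C$ is random but does not depend on $\vec r$.

The covariance of $\Theta$ can be found by a Hermite expansion, as was done in \cite{ST04} for Gaussian analytic functions and in \cite{Kr06} for polynomials in such functions. Since $u$ is even, $u=\sum_{k\ge0}u_k$, where $u_k$ is a combination of Hermite polynomials of total degree $2k$ on $\mathbb C^d=\mathbb R^{2d}$. Put $a_k=\av{u_k^2}$. The arguments of $u$ in (\ref{Th}) at two points are standard Gaussian vectors, with a scalar correlation of modulus $\sqrt{1-q}$. Its phase is irrelevant, because $u(e^{i\theta}x)=u(x)$. Mehler's formula therefore gives
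\begin{equation}\label{Phi}
\av{\Theta(\vec r)\Theta(\vec r\,')}=\Phi(q):=\sum_{k\ge0}a_k(1-q)^k,\qquad a_k\ge0,\quad\sum_ka_k<\infty.
\end{equation}

\subsection{An integrated form of the two-point correlation}

We measure separations by
$$
s_{jk}=-N\log(1-|\vec r_j-\vec r_k|^2).
$$
On the scale of the mean spacing, $s_{jk}\sim\pi\rho|\vec r_j-\vec r_k|^2$ for large $N$. Define
\begin{equation}\label{m}
m=\frac1N\Av{\sum_{j\ne k}\delta_{s_{jk}}},\qquad M(s)=\int_0^sm([0,s'])\,ds'=\int(s-s')_+\,m(ds').
\end{equation}
The measure $m$ is the scaled two-point correlation. A bulk limit $m(ds)=g(s)\,ds$ corresponds to $\rho_{(2)}(r)=\rho^2g(\pi\rho r^2)$. We also define
\begin{equation}\label{c}
c(s)=1+\frac1{N^2}\sum_{k\ge1}k^2a_ke^{-ks/N},\qquad\kappa(s)=2N\sinh\frac s{2N}.
\end{equation}
Note that $c$ is positive and nonincreasing on $(0,\infty)$.

\begin{proposition}\label{P1}
Suppose $N$ random points on the sphere admit a function $\Theta$, of the form on the right of (\ref{Th}), which satisfies (\ref{Phi}). Then for $s>0$
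\begin{equation}\label{Mc}
M(s)=\kappa(s)^2(c(s)-1)+(N-1)s-N^2(1-e^{-s/N}).
\end{equation}
\end{proposition}

\begin{proof}
Write $q_{jk}=|\vec r_j-\vec r_k|^2$. Let $\nu=\av{\sum_{j,k}\delta_{q_{jk}}}-N^2dq$, with the terms $j=k$ included. This is a signed measure on $[0,1]$ of total mass zero.

Normalise the area of the sphere to one. The kernel $\log|\vec r-\vec r\,'|^2$ then multiplies spherical harmonics of degree $l\ge1$ by $-1/(l(l+1))$. Hence, with $P_l$ the Legendre polynomial,
$$
\iint\Theta(\vec r)\Theta(\vec r\,')P_l(1-2|\vec r-\vec r\,'|^2)\,d\vec r\,d\vec r\,'=\frac1{l^2(l+1)^2}\sum_{j,k}P_l(1-2q_{jk}).
$$
We average this, noting that $q$ is uniform on $[0,1]$ for two independent uniform points. The operator $\mathcal D=\frac d{dq}q(1-q)\frac d{dq}$ has eigenfunctions $P_l(1-2q)$ with eigenvalues $-l(l+1)$. Therefore
$$
\int\chi\,d\nu=\int_0^1\Phi\,\mathcal D^2\chi\,dq
$$
for every polynomial $\chi$, and by approximation for every smooth $\chi$ on $[0,1]$.

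Now take $\chi$ vanishing near $0$ and integrate by parts. There are no boundary terms at $q=1$, where $\Phi$ is smooth and $q(1-q)$ vanishes. So $\nu=\mathcal D^2\Phi\,dq$ on $(0,1]$, and $\nu([0,q])=-\nu((q,1])=q(1-q)(\mathcal D\Phi)'$. Differentiating (\ref{Phi}) term by term, this reads
\begin{equation}\label{nu}
\frac{\nu([0,q])}{1-q}=\frac d{dq}\sum_{k\ge1}a_kk^2q^2(1-q)^{k-1}.
\end{equation}
The sum tends to zero as $q\to0$ by dominated convergence, since $k^2q^2(1-q)^{k-1}$ is bounded uniformly in $k$ and $q$. With $q=1-e^{-s/N}$ the sum equals $\kappa^2(c-1)$. Also $dq/(1-q)=ds/N$ and $\nu([0,q])=Nm([0,s])+N-N^2q$. Integrating (\ref{nu}) from $0$ now gives (\ref{Mc}).
\end{proof}

\subsection{The SU(2) random polynomial}

Proposition \ref{P1} applies to (\ref{p}), with $\Theta=\log(|p(z)|^2/(1+|z|^2)^N)$. Here $p(z)/(1+|z|^2)^{N/2}$ is a standard complex Gaussian, whose correlation has modulus $(1-q)^{N/2}$. In terms of the Laguerre polynomials $L_j$ and Euler's constant $\gamma$, we have $\log y=-\gamma-\sum_{j\ge1}L_j(y)/j$. It follows that $\Phi_0(q)=\gamma^2+\sum_{j\ge1}(1-q)^{Nj}/j^2$, and so
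\begin{equation}\label{c0}
c_0(s)=\frac1{1-e^{-s}}.
\end{equation}
Substitution in (\ref{Mc}) gives $M_0$ explicitly. In particular $M_0(s)\sim(1-1/N)^2s^3/12$ as $s\to0$, and
\begin{equation}\label{Minf}
M_\infty(s):=\lim_{N\to\infty}M_0(s)=\frac{s^2}2\coth\frac s2-s=\frac{s^3}{12}+O(s^5).
\end{equation}
The function $M_\infty''$ is the bulk two-point correlation of the zeros found by Hannay \cite{Ha96}; see also \cite{FH99}.

Subtracting the two cases of (\ref{Mc}), we obtain for every generalised spherical ensemble
\begin{equation}\label{diff}
\frac{M(s)-M_0(s)}{\kappa(s)^2}=c(s)-c_0(s).
\end{equation}

\section{Electrostatics of the singular matrices}\label{S3}

By (\ref{diff}), we need to compare $c$ with $c_0$. We do so by relating $c$ to the cone
$$
Z=\{x\in\mathbb C^d:f(x)=0\}
$$
on which $G(x)$ is singular. The only geometric information required concerns the Euclidean distance to $Z$, which we scale as
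$$
Y(x)=N\,\dist(x,Z)^2.
$$
This function is locally Lipschitz, and almost everywhere
\begin{equation}\label{gradY}
|\nabla Y|^2=4NY,\qquad x\cdot\nabla Y=2Y.
\end{equation}
Here $\nabla$, the dot product and (below) $\Delta$ refer to $\mathbb R^{2d}$.

\subsection{The distance to the singular matrices}

For Ginibre matrices $Y$ is $N$ times the smallest squared singular value, and is exactly a standard exponential variable \cite{Ed88}. In general we have the following substitute.

\begin{lemma}\label{L1}
For a standard Gaussian vector $x$,
\begin{itemize}
\item[(i)] $\Pr(Y\ge y)\ge e^{-y}$ for all $y\ge0$;
\item[(ii)] $Y$ has a density bounded by $1$.
\end{itemize}
\end{lemma}

Part (i) rests on the inequality (\ref{tube}) below. For smooth projective hypersurfaces and small radii, (\ref{tube}) is an equality, namely Gray's tube formula \cite{Gr85}. That the set in (\ref{tube}) is nonempty is the complex polynomial plank theorem of \cite{GKP23}, which builds on \cite{Ba01}. We give a proof using the partial Bergman kernel of a divisor (see e.g.~\cite{RS17}).

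\begin{proof}
(i) Let $\mathcal P_k$ be the space of homogeneous polynomials of degree $k$, of dimension $n_k=\binom{k+d-1}{d-1}$. Give it the inner product of the uniform probability measure on the unit sphere of $\mathbb C^d$. For a subspace $\mathcal V$ and a unit vector $v$, put
$$
K_{\mathcal V}(v)=\max\{|P(v)|^2:P\in\mathcal V,\ \|P\|=1\}.
$$
This increases with $\mathcal V$. It equals the sum of $|P(v)|^2$ over an orthonormal basis, so its mean over $v$ is $\dim\mathcal V$.

Take $\mathcal V=f^l\mathcal P_{k-Nl}$, and write $\delta(v)=\dist(v,Z)^2$. Given $v$, choose unitary coordinates in which the complex line of $Z$ nearest to $v$ is the first axis. Then $\delta(v)=1-|v_1|^2$. Members of $\mathcal V$ vanish to order at least $l$ on this axis. So $\mathcal V$ lies in the span of the monomials having degree at least $l$ in $x_2,\dots,x_d$. The monomials $(n_kk!/\mu!)^{1/2}x^\mu$, $|\mu|=k$, are orthonormal, and hence
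$$
K_{\mathcal V}(v)\le n_k\sum_{j\ge l}\binom kj\delta(v)^j(1-\delta(v))^{k-j}.
$$
Divide by $n_k$ and average over $v$. Fix $0<\eta<1/N$, put $l=\lfloor\eta k\rfloor$, and let $k\to\infty$. The left side is $n_{k-Nl}/n_k$, which tends to $(1-N\eta)^{d-1}$. The binomial sum is at most $1$, and tends to $0$ when $\delta(v)<\eta$. Therefore
\begin{equation}\label{tube}
\Pr(\delta(v)\ge\eta)\ge(1-N\eta)^{d-1}.
\end{equation}
Now $Y=N|x|^2\delta(x/|x|)$, where $|x|^2$ has a gamma distribution and is independent of $x/|x|$. Thus
$$
\Pr(Y\ge y)\ge\int_y^\infty\Big(1-\frac yt\Big)^{d-1}\frac{t^{d-1}e^{-t}}{(d-1)!}\,dt=e^{-y}.
$$

(ii) Oka's lemma \cite[Thm.~2.6.5]{Ho90} states that on a domain of holomorphy, minus the logarithm of the distance to the boundary is plurisubharmonic. Applied to $\mathbb C^d\setminus Z$, it shows that $\Delta\log Y\le0$ there in the sense of distributions.

Let $\chi\ge0$ be smooth with compact support in $(0,\infty)$. The function $\chi(Y)e^{-|x|^2}$ is Lipschitz, vanishes near $Z$, and decays rapidly together with its gradient. It may therefore be used as a test function, and (\ref{gradY}) gives
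$$
0\le\pi^{-d}\int\nabla\big(\chi(Y)e^{-|x|^2}\big)\cdot\nabla\log Y\,dx=4N\av{\chi'(Y)}-4\av{\chi(Y)}.
$$
So $\av{\chi'(Y)}\ge0$ for all such $\chi$. This says that the law of $Y$ has a nonincreasing density on $(0,\infty)$. By (i) we have $\Pr(Y<y)\le y$, so there is no atom at $0$ and the density is at most $1$.
\end{proof}

We also need a bound in the opposite direction, which is a theorem of Klartag \cite[Cor.~1.2]{Kl18}. It states that if an entire function on $\mathbb C^d$ vanishes at the origin, then the $r$-neighbourhood of its zero set has at least the Gaussian measure of the $r$-neighbourhood of a complex hyperplane through the origin. Applied to $x\mapsto f(\zeta+tx)$, it gives
\begin{equation}\label{Kl}
\Pr\big(Y(\zeta+tx)\le Nt^2y\big)\ge1-e^{-y}\qquad(\zeta\in Z,\ t,y>0).
\end{equation}

\subsection{A charge distribution and its energy}

Introduce the Ornstein--Uhlenbeck operator
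$$
H=\frac1N\Big(-\frac14\Delta+\frac12x\cdot\nabla\Big).
$$
It is self adjoint on $L^2$, has quadratic form $\av{|\nabla\phi|^2}/4N$, and satisfies $Hu_k=(k/N)u_k$. Its semigroup is
\begin{equation}\label{OU}
e^{-\epsilon H}\phi(\zeta)=\Av{\phi\big(e^{-\epsilon/2N}\zeta+(1-e^{-\epsilon/N})^{1/2}x\big)}.
\end{equation}

Since $u$ is subharmonic, and harmonic off $Z$,
$$
\sigma=\frac{\Delta u}{4N}\,\pi^{-d}e^{-|x|^2}
$$
is a positive measure supported on $Z$. Homogeneity gives $x\cdot\nabla u=2N$, so $Hu=1-\Delta u/4N$ as tempered distributions. Thus for smooth $\phi$ which are bounded together with their derivatives,
$$
\int\phi\,d\sigma=\av\phi-\av{uH\phi}.
$$
Taking $\phi=1$ shows that $\sigma$ is a probability measure. In physical terms, $-u$ is the potential of a unit charge on $Z$ in a neutralising Gaussian background.

As in the Lieb--Narnhofer bound for the plasma \cite{LN75}, we smear the charge. For $\epsilon>0$ put $\sigma_\epsilon=1-He^{-\epsilon H}u\in L^2$. For bounded $\phi$ the previous identity gives
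\begin{equation}\label{se}
\av{\sigma_\epsilon\phi}=\int e^{-\epsilon H}\phi\,d\sigma.
\end{equation}
By (\ref{c}) we have $\av{\sigma_\epsilon e^{-sH}\sigma_\epsilon}=c(s+2\epsilon)$. Hence, for $\lambda>0$ and every bounded Lipschitz function $\phi$,
\begin{equation}\label{var}
\int_0^\infty e^{-\lambda s}c(s+2\epsilon)\,ds=\av{\sigma_\epsilon(H+\lambda)^{-1}\sigma_\epsilon}\ge2\av{\sigma_\epsilon\phi}-\frac{\av{|\nabla\phi|^2}}{4N}-\lambda\av{\phi^2}.
\end{equation}
The inequality says that the quadratic form of $H+\lambda$ is nonnegative at $\phi-(H+\lambda)^{-1}\sigma_\epsilon$. Choosing $\phi$ to be a function of $Y$ gives our basic estimate. Its error term does not depend on the ensemble, which will allow us to let $N\to\infty$.

\begin{proposition}\label{P2}
For every generalised spherical ensemble, every $\lambda>0$ and every $0<\epsilon\le1/3$,
\begin{equation}\label{key}
\int_{2\epsilon}^\infty e^{-\lambda s}\big(c(s)-c_0(s)\big)\,ds\ge-4\sqrt\epsilon.
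\end{equation}
\end{proposition}

\begin{proof}
{\it The trial function.} Recall the generating function
$$
k_s(y):=\sum_{j\ge0}e^{-js}L_j(y)=\frac1{1-e^{-s}}\exp\Big(-\frac y{e^s-1}\Big),
$$
and define
$$
F(y)=\int_\epsilon^\infty e^{-\lambda(s-\epsilon)}k_s(y)\,ds=\sum_{j\ge0}\frac{e^{-j\epsilon}}{j+\lambda}L_j(y),\qquad W(y)=yF'(y)^2.
$$
On $[0,\infty)$ the function $F$ is positive, bounded and decreasing. The substitution $b=1/(e^s-1)$ gives
\begin{equation}\label{Fp}
-F'(y)=\int_0^Bh(b)e^{-yb}\,db,\qquad B=\frac1{e^\epsilon-1},\quad h(b)=e^{\lambda\epsilon}\Big(\frac b{1+b}\Big)^\lambda.
\end{equation}
Here $h$ is increasing and $h(B)=1$. So $W$ is bounded, and
\begin{equation}\label{Wb}
0\le-yF'(y)\le1,\qquad yW(y)\le1.
\end{equation}
We take $\phi=F(Y)$. By (\ref{gradY}), $|\nabla\phi|^2/4N=W(Y)$, so $\phi$ is bounded and Lipschitz.

Let
$$
R=\int_0^\infty e^{-\lambda s}c_0(s+2\epsilon)\,ds=\sum_{j\ge0}\frac{e^{-2j\epsilon}}{j+\lambda}.
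$$
The $L_j$ are orthonormal for the weight $e^{-y}$, and $\int_0^\infty yL_i'L_j'e^{-y}dy=j\delta_{ij}$. Also $k_\epsilon(y)e^{-y}$ is the exponential density with mean $1-e^{-\epsilon}$. It follows that
\begin{equation}\label{R}
R=\int_0^\infty(W+\lambda F^2)e^{-y}\,dy=\int_0^\infty F\big((1-e^{-\epsilon})y\big)e^{-y}\,dy.
\end{equation}
We now compare the three terms in (\ref{var}) with these integrals.

{\it The charge term.} If $\zeta\in Z$, then also $e^{-\epsilon/2N}\zeta\in Z$. Since $F$ is decreasing and $N(1-e^{-\epsilon/N})\le\epsilon$, equations (\ref{Kl}), (\ref{OU}) and (\ref{se}) give
\begin{equation}\label{t1}
\av{\sigma_\epsilon\phi}\ge\int_0^\infty F(\epsilon y)e^{-y}\,dy\ge R-\log\frac\epsilon{1-e^{-\epsilon}}\ge R-\frac\epsilon2.
\end{equation}
The middle step uses (\ref{Wb}) and (\ref{R}).

{\it The last term.} Since $F^2$ is decreasing, Lemma \ref{L1}(i) gives
\begin{equation}\label{t2}
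\av{\phi^2}\le\int_0^\infty F^2e^{-y}\,dy.
\end{equation}

{\it The gradient term.} The function $W$ is not monotone, but it is nonincreasing for $y\ge y_*:=2/B$. Indeed, by (\ref{Fp}), $W'(y)\le0$ exactly when $yb$ has mean at least $1/2$ under the weight $h(b)e^{-yb}$ on $[0,B]$. Because $h$ is increasing, this mean is at least its value for constant $h$. That value is $1-yB/(e^{yB}-1)$, which exceeds $1/2$ for $yB\ge2$.

For $\epsilon\le1/3$ we have $y_*=2(e^\epsilon-1)\le2.4\,\epsilon<1$. Put $\eta=\sqrt{y_*}\ge y_*$, and write
$$
W(y)=W(\max(y,\eta))+W_+(y)-W_-(y),
$$
where $W_\pm$ are the positive and negative parts of $W-W(\eta)$ on $[0,\eta]$, and vanish elsewhere. The first term is nonincreasing, so by Lemma \ref{L1}(i) its mean at $Y$ is at most its integral against $e^{-y}$. For the second, Lemma \ref{L1}(ii) and (\ref{Wb}) give
$$
\av{W_+(Y)}-\int_0^\infty W_+e^{-y}\,dy\le\int_0^\eta W(y)(1-e^{-y})\,dy\le\eta.
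$$
For the third, $W_-$ vanishes outside $[0,y_*]$ and is at most $W(\eta)\le1/\eta$. So
$$
\int_0^\infty W_-e^{-y}\,dy-\av{W_-(Y)}\le y_*/\eta=\eta.
$$
Altogether,
\begin{equation}\label{t3}
\av{W(Y)}\le\int_0^\infty We^{-y}\,dy+2\eta.
\end{equation}

By (\ref{R})--(\ref{t3}), the right side of (\ref{var}) is at least $R-\epsilon-2\eta\ge R-4\sqrt\epsilon$. Subtracting $R$ and multiplying by $e^{-2\lambda\epsilon}\le1$ gives (\ref{key}).
\end{proof}

\section{Consequences for the plasma analogy}\label{S4}

\subsection{Logarithmic and Riesz energies}

The Laplace transform of $M/\kappa^2$ is itself a mean pair energy, so Proposition \ref{P2} yields a family of energy inequalities.

\begin{theorem}\label{T1}
Let $\omega$ be completely monotone on $(0,\infty)$, that is, the Laplace transform of a positive measure on $[0,\infty)$. Define the pair potential
\begin{equation}\label{V}
V(s)=\int_s^\infty(s'-s)\frac{\omega(s')}{\kappa(s')^2}\,ds'.
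\end{equation}
Then every generalised spherical ensemble of $N$ points satisfies
\begin{equation}\label{VV}
\Av{\sum_{j\ne k}V(s_{jk})}\ge\Av{\sum_{j\ne k}V(s_{jk})}_0=N\int_0^\infty\omega(s)\frac{M_0(s)}{\kappa(s)^2}\,ds,
\end{equation}
where infinite values are allowed. In particular (\ref{main1}) and (\ref{main2}) hold.
\end{theorem}

\begin{proof}
Substitute (\ref{diff}) in (\ref{key}) and let $\epsilon\to0$. Since $M,M_0\ge0$, monotone convergence gives
\begin{equation}\label{Lap}
\int_0^\infty e^{-\lambda s}\frac{M(s)}{\kappa(s)^2}\,ds\ge\int_0^\infty e^{-\lambda s}\frac{M_0(s)}{\kappa(s)^2}\,ds
\end{equation}
for $\lambda>0$, and then also for $\lambda=0$. Integrate this against the measure which defines $\omega$. By (\ref{m}) and Tonelli's theorem, $\int V\,dm=\int\omega M\kappa^{-2}\,ds$, and (\ref{VV}) follows.

With $q=1-e^{-s/N}$, the potentials $V=-\log q$ and $V=q^{-\alpha}-1$ decay exponentially as $s\to\infty$, as do their derivatives. They therefore have the form (\ref{V}) with $\omega=\kappa^2V''$. Differentiation gives respectively
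$$
\omega(s)=1,\qquad\omega(s)=\alpha(1+\alpha e^{-s/N})(1-e^{-s/N})^{-\alpha}.
$$
Both are power series in $e^{-s/N}$ with nonnegative coefficients, and so are completely monotone. The value of $\av U_0$ in (\ref{main1}) is the result of \cite{ABS11}.
\end{proof}

Since $M_0(s)$ is of exact order $s^3$ at the origin, the right side of (\ref{main2}) is finite precisely when $\alpha<2$. Thus the mean of $\sum_{j<k}|\vec r_j-\vec r_k|^{-4}$ is infinite in every generalised spherical ensemble.

The theorem extends to matrix polynomials $G(x(z))$, where $x(z)=\sum_{l=0}^L\binom Ll^{1/2}x^{(l)}z^l$ and the $x^{(l)}$ are independent standard Gaussian vectors. The $LN$ zeros of $f(x(z))$ satisfy the hypothesis of Proposition \ref{P1}, with $\Phi(q)=\sum_ka_k(1-q)^{Lk}$. The factors of $L$ cancel in (\ref{c}), leaving $c$ unchanged. Hence (\ref{VV}) holds with $LN$ in place of $N$. Taking $G$ to be a Ginibre matrix and $\omega=1$ recovers the lower bound of \cite{ACF24}.

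\subsection{Short distance behaviour in the bulk}

We now let the ensemble vary with $N$ in any way. Convergence of the measures (\ref{m}) will mean convergence of their integrals against all continuous functions of compact support in $[0,\infty)$.

\begin{theorem}\label{T2}
Suppose that along a sequence of generalised spherical ensembles with $N\to\infty$, the measures $m$ converge to a locally finite measure $m_*$. Then
\begin{equation}\label{quarter}
\limsup_{s\to0}\frac{m_*([0,s])}{s^2}\ge\frac14.
\end{equation}
In particular (\ref{main3}) holds whenever $m_*$ has a density.
\end{theorem}

\begin{proof}
The functions $M$ converge pointwise to $M_*(s)=\int(s-s')_+\,m_*(ds')$. By (\ref{Minf}) and (\ref{diff}), the functions $c$ then converge pointwise to
$$
c_*(s)=c_0(s)+\frac{M_*(s)-M_\infty(s)}{s^2}.
$$
Being positive and nonincreasing, they are uniformly bounded on each interval $[2\epsilon,\infty)$. So $M_*(s)/s^2$ is bounded there, and (\ref{key}) holds for $c_*$ by dominated convergence. Letting $\epsilon\to0$ gives
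$$
\int_0^\infty e^{-\lambda s}\frac{M_*(s)}{s^2}\,ds\ge\int_0^\infty e^{-\lambda s}\frac{M_\infty(s)}{s^2}\,ds\qquad(\lambda>0).
$$
As $\lambda\to\infty$, the right side is asymptotic to $1/(12\lambda^2)$.

Suppose $m_*([0,s])\le As^2$ for all small $s$. Then $M_*(s)\le As^3/3$ for such $s$, and the left side is at most $(A/3+o(1))/\lambda^2$. Hence $A\ge1/4$, which proves (\ref{quarter}). For a density $g$ this implies $\limsup_{s\to0}g(s)/s\ge1/2$, which is (\ref{main3}).
\end{proof}

Compare this with the planar plasma of bulk density $1/\pi$, which has Boltzmann factor
$$
\prod_{l=1}^Ne^{-\beta|z_l|^2/2}\prod_{1\le j<k\le N}|z_k-z_j|^\beta.
$$
Thoma \cite[Thm.~2]{Th22} has proved that $\rho_{(2)}(z,z')\le C_\beta\min(1,|z-z'|^\beta)$, with $C_\beta$ independent of $N$. This bound passes to all limits and averages. Any bulk two-point correlation of the plasma therefore has $m_*([0,s])=O(s^{1+\beta/2})$, which violates (\ref{quarter}) when $\beta>2$.

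We conclude that \emph{for $\beta>2$, the two-point correlation of the plasma is not a bulk limit of two-point correlations of generalised spherical ensembles.} The threshold is exact, since the ordinary spherical ensemble realises $\beta=2$. Note that the statement concerns convergence of the correlation function, which is not implied by convergence in distribution of the points alone.

\section{Self dual matrices, and matrices which approach the bounds}\label{S5}

\subsection{Symmetric, Ginibre and self dual matrices}

The excess over (\ref{main1}) can be expressed in terms of $f$. By (\ref{diff}) and the case $\omega=1$ above,
$$
\av U-\av U_0=\frac N4\int_0^\infty(c-c_0)\,ds.
$$
Termwise integration of (\ref{c}) and (\ref{c0}) gives
$$
\int_\epsilon^\infty(c-c_0)\,ds=\av u-\av{\sigma_\epsilon u}+\log(1-e^{-\epsilon}).
$$
Equation (\ref{se}) is an identity between probability measures, so it extends to $\phi=u$. For $\zeta\in Z$ and $t^2=e^{\epsilon/N}-1$, homogeneity gives
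$$
e^{-\epsilon H}u(\zeta)=-\epsilon+\log t^2+\Av{\log|f(\zeta+tx)/t|^2}.
$$
Now $f(\zeta+tx)/t$ is a polynomial in $t$. By subharmonicity and the phase invariance of $x$, the last average decreases as $t\to0$ to $\log|\partial f(\zeta)|^2-\gamma$, where $\partial f$ is the holomorphic gradient. Monotone convergence then gives
\begin{equation}\label{ex}
\av U-\av U_0=\frac N4\Big(\log N+\gamma+\av u-\int\log|\partial f|^2\,d\sigma\Big).
\end{equation}

Label the invariant Gaussian ensembles of complex symmetric, Ginibre and self dual matrices by $\beta_0=1,2,4$. In the first two cases $f$ is the determinant. In the third, $G$ is a fixed unitary matrix times a $2N\times2N$ antisymmetric matrix, and $f$ is the Pfaffian of the latter. Normalise the distinct squared singular values $y_1,\dots,y_N$ so that their sum is $|x|^2$. Their PDF is proportional to
$$
\prod_le^{-y_l}\prod_{j<k}|y_k-y_j|^{\beta_0}
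$$
(see \cite[Ch.~3]{Fo10}). Moreover $\dist(x,Z)^2=\min_ly_l$, and we may take $|f|^2=\prod_ly_l$.

By the Poincar\'e--Lelong formula, $\sigma$ is proportional to the Gaussian weighted area of $Z$. On the regular part of $Z$ it is therefore obtained by conditioning on a thin tube, that is, on $\min_ly_l\to0$. Under $\sigma$ the other $N-1$ variables thus have the above PDF multiplied by $\prod_ly_l^{\beta_0}$, and their product is $|\partial f|^2$.

The Laguerre case of the Selberg integral \cite[Ch.~4]{Fo10} states that, in $n$ variables, the mean of $\prod_ly_l^a$ is proportional to $\prod_{j=0}^{n-1}\Gamma(a+1+j\beta_0/2)$. Taking logarithmic derivatives, with $\psi=\Gamma'/\Gamma$, we find
$$
\av u=\sum_{j=0}^{N-1}\psi(1+j\beta_0/2),\qquad\int\log|\partial f|^2\,d\sigma=\sum_{j=2}^N\psi(1+j\beta_0/2).
$$
Since $\psi(1)=-\gamma$, equation (\ref{ex}) becomes
\begin{equation}
\av U-\av U_0=\frac N4\Big(\log N-\psi(1+N\beta_0/2)+\psi(1+\beta_0/2)\Big).
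\end{equation}
The case $\beta_0=2$ is the known energy of the spherical ensemble \cite{AZ15}. As $N\to\infty$, the excess per eigenvalue tends to $\frac14(\psi(1+\beta_0/2)-\log(\beta_0/2))$. This is approximately $0.182$, $0.106$ and $0.057$ for $\beta_0=1,2,4$. Self duality thus closes a little under half of the gap between the plasma at $\beta=2$ and the bound (\ref{main1}).

\subsection{Generalised Clifford matrices}

The remaining gap can be closed by increasing the degeneracy. We use the standard generators of a generalised Clifford algebra \cite{Mo67}. With $w=e^{2\pi i/N}$, let $Q={\rm diag}(1,w,\dots,w^{N-1})$, and let $S$ be the cyclic shift for which $QS=wSQ$. For $d\ge2$ put
\begin{equation}\label{Cl}
E_j=Q^{\otimes(j-1)}\otimes S\otimes\mathbb I_N^{\otimes(d-j)},\qquad j=1,\dots,d.
\end{equation}

\begin{theorem}\label{T3}
Fix $N\ge2$, and let $\mathcal E\ge0$ be a measurable symmetric function of $N$ points on the sphere with $\av{\mathcal E}_0<\infty$. For the ensembles given by (\ref{G}) and (\ref{Cl}), $\av{\mathcal E}\to\av{\mathcal E}_0$ as $d\to\infty$.

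Consequently the right sides of (\ref{main1}), (\ref{main2}) and (\ref{VV}) are the exact infima over generalised spherical ensembles of $N$ points. Moreover, if $d$ grows sufficiently fast with $N$, the measures $m$ converge, and equality holds in (\ref{main3}) and (\ref{quarter}).
\end{theorem}

\begin{proof}
We have $E_j^N=\mathbb I$, and $E_kE_j=wE_jE_k$ for $j<k$. If two matrices satisfy $X_2X_1=wX_1X_2$, then $(X_1+X_2)^N=X_1^N+X_2^N$, because the intermediate Gaussian binomial coefficients vanish at $w$. By induction,
$$
G(x)^N=(x_1^N+\cdots+x_d^N)\,\mathbb I.
$$
The polynomial on the right has no repeated factor, since its gradient vanishes only at the origin. It is therefore $f$, and the distinct eigenvalues are the zeros of
\begin{equation}\label{sum}
\frac1{\sqrt{d\,N!}}\sum_{j=1}^d(x_j-zx_j')^N.
\end{equation}

The coefficient vector $v\in\mathbb C^{N+1}$ of (\ref{sum}) is a normalised sum of independent, identically distributed vectors. These are circularly symmetric and have all moments. The components of $v$ are uncorrelated, with variances $\binom Nk$, as in (\ref{p}).

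We use the local limit theorem \cite[Thm.~19.2]{BR76} in the following form. Suppose the summands have zero mean, nonsingular covariance and all moments, and that some power of their characteristic function is integrable. Then for large $d$ the normalised sum has a density $\varphi_d$. If $\varphi$ is the limiting Gaussian density, then for every $l$
\begin{equation}\label{llt}
\sup_v\,(1+|v|)^l\,|\varphi_d(v)-\varphi(v)|\to0.
\end{equation}

It remains to check the condition on the characteristic function. This function equals $\av{e^{i{\rm Re}\,P(x_1,x_1')}}$, where $P$ is a binary form of degree $N$ whose coefficients are fixed nonzero multiples of the Fourier variables. Let $\|P\|$ be the maximum of $|P|$ on the unit sphere. After a unitary change of variables we may assume $P(1,0)=\|P\|$. The $N$th derivative of the phase with respect to ${\rm Re}\,x_1$ is then the constant $N!\,\|P\|$. Van der Corput's lemma \cite[Ch.~VIII, \S1.2]{St93} bounds the Gaussian integral over ${\rm Re}\,x_1$ by $C_N\|P\|^{-1/N}$, uniformly in the other variables. So a large enough power of the characteristic function is integrable, and (\ref{llt}) holds.

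As a function of $v$, $\mathcal E$ is homogeneous of degree zero. In polar coordinates, $\av{\mathcal E}_0<\infty$ therefore implies $\int\mathcal E(v)(1+|v|)^{-l}\,dv<\infty$ for $l>2N+2$. With (\ref{llt}) this gives $\av{\mathcal E}\to\av{\mathcal E}_0$. The statement about infima follows from Theorem \ref{T1}, and is trivial when the lower bound is infinite.

Finally, (\ref{llt}) implies convergence of the point configurations in total variation. Choose $d=d(N)$ so that the total variation distance is at most $N^{-2}$. Then $m-m_0$ has total variation $O(1/N)$. By (\ref{Minf}) the positive measures $m_0=M_0''$ converge to $M_\infty''(s)\,ds$, and so the same is true of $m$. Since $M_\infty''(s)=s/2+O(s^3)$, equality holds in (\ref{main3}) and (\ref{quarter}).
\end{proof}

Two questions remain. We have proved $c\ge c_0$ only after a Laplace transform. By (\ref{diff}), a pointwise inequality would extend Theorem \ref{T1} to all convex functions $V$ which decrease to zero. Also, our results do not decide whether the two-point correlation of a plasma with $0<\beta<2$ can arise as a limit from generalised spherical ensembles.

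\end{document}
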